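# A SHORT PROOF OF THE TWO-THIRDS BOUND FOR THE PROBABILISTIC GREEDY HEURISTIC FOR SATISFIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting proof is given of Kohli and Krishnamurti's theorem that, on every instance of maximum satisfiability, the probabilistic greedy heuristic satisfies on average at least $\frac23$ of the optimal number of clauses. The proof counts the false literals that the heuristic strikes out of clauses not yet satisfied. On average there are no more strikes than satisfied clauses, and exactly half of the strikes fall on the literals of a fixed optimal assignment. Every clause lost relative to that assignment receives such a strike. The argument uses no induction hypothesis, no optimal values of subproblems, and no hybrid assignments.

**Key words.** maximum satisfiability, probabilistic greedy heuristic, performance ratio, counting argument

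**AMS subject classifications.** 68W20, 68W25

## 1. Introduction.

This paper gives a short proof of the main result of Kohli and Krishnamurti [7, Thm. 4]. Their probabilistic greedy heuristic sets one variable at a time, choosing each truth value with probability proportional to the number of new clauses it would satisfy. The result is that the expected number of satisfied clauses is at least $\frac23$ of the optimum on every instance, and that the constant is tight.

Two methods have been used for bounds of this kind. The first is induction on the optimal value of the remaining problem. This is the method of [7], where the base case and each of two cases of the induction step require a minimization. The second follows a sequence of *hybrid* solutions, which agree with the heuristic on the variables already set and with an optimal solution elsewhere (Buchbinder et al. [2], Poloczek, Williamson, and van Zuylen [10]). Iwata, Tanigawa, and Yoshida [5, Lem. 2.2 and Thm. 2.4] use hybrids to obtain the ratio $\frac23$ for all monotone bisubmodular functions, and they credit a similar analysis to Dobzinski and Schapira [3]. Their argument, specialized to clauses, is the simplest earlier proof known to us. Azar, Gamzu, and Roth [1] obtain $\frac23$ for the same rule when the objective is a monotone submodular function of the satisfied clauses (see the account by Pena and Borodin [8]).

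Both methods compare the heuristic with a solution that changes at every step. We return instead to the older count by which Johnson [6] analyzed the deterministic greedy heuristic, and show that one symmetry turns its bound of $\frac12$ into $\frac23$. Let $m$ be the optimal value and $f$ the heuristic value. Whenever a literal is made false, strike it out of the clauses not yet satisfied. Let $s$ count the strikes on the literals of an optimal assignment, and $\bar s$ the strikes on their negations. The whole proof is

$$m\le f+s,\qquad E[s]+E[\bar s]\le E[f],\qquad E[s]=E[\bar s].$$

Each relation has a precedent. The first is a clause-level form of a standard estimate for greedy algorithms (Fisher, Nemhauser, and Wolsey [4]). The second is Johnson's comparison of satisfied with "wounded" clauses, taken in expectation. The third rests on the balancing of probabilities against costs found in Pitt's vertex cover algorithm [9] and within the hybrid analyses [2], [10]. Our contribution is the observation that these three relations between final counts already prove the theorem. No outside result is assumed.

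Section 2 defines the counts and proves the first relation. Section 3 proves the second, which gives in passing the bounds of $\frac12$ for random search and the greedy heuristic. Section 4 proves the third, deduces the theorem, and shows that it is tight. Section 5 compares the proof with the earlier ones.

## 2. The Msat problem.

An instance of Msat is a list of $n$ clauses on $k$ variables, each clause being a disjunction of literals of distinct variables. Clauses may be unary and may be repeated. Let $m$ be the largest number of clauses that one truth assignment satisfies. We assume $m\ge1$, so that ratios are defined.

Fix an optimal assignment. Write $u_j$ for the literal of variable $j$ that it makes true, and $\bar u_j$ for the opposite literal. Call $u_1,\dots,u_k$ the *optimal literals*. The heuristics considered here all have the following form.

*Initialization.* All variables are unset and all clauses remain.

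*Recursion.* Pick an unset variable $j$. Let $x$ and $y$ be the numbers of remaining clauses that contain $u_j$ and $\bar u_j$, respectively. Make $u_j$ true with some probability $p$, and otherwise make $\bar u_j$ true. Remove the clauses that contain the true literal, and *strike* the false literal out of every remaining clause that contains it.

*Termination.* Stop after $k$ steps.

The variable may be picked by any rule that depends on the instance and the earlier steps. In particular it may be a most frequent variable of the remaining clauses, as in [7]. A step with $x=y=0$ removes and strikes nothing, so its outcome is immaterial.

Let $f$ be the number of clauses removed, that is, satisfied, and let $r=f/m$. Let $s$ be the number of occurrences of optimal literals struck, and $\bar s$ the number of other occurrences struck. Figure 1 shows what one step adds to these counts.

| Literal made true | Probability | Added to $f$ | Added to $s$ | Added to $\bar s$ |
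|:-:|:-:|:-:|:-:|:-:|
| $u_j$ | $p$ | $x$ | $0$ | $y$ |
| $\bar u_j$ | $1-p$ | $y$ | $x$ | $0$ |

FIG. 1. *The two outcomes of a step.*

By linearity of expectation, we may compare expected counts by comparing their expected increments at each step, given the earlier steps and the variable picked.

**LEMMA 1.** *In every run, $m\le f+s$.*

*Proof.* Exactly $m$ clauses contain an optimal literal. Each of them is either satisfied by the heuristic or has that literal struck. □

## 3. The greedy heuristic.

The *greedy heuristic* makes true whichever of $u_j,\bar u_j$ occurs in more remaining clauses, breaking ties arbitrarily. *Random search* takes $p=\frac12$. Say that a heuristic *favors the majority* if, whenever $x\ne y$, it makes the more frequent literal true with probability at least $\frac12$. Both of these heuristics do so.

**LEMMA 2.** *If a heuristic favors the majority, then $E[s]+E[\bar s]\le E[f]$.*

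*Proof.* A step raises $f-s-\bar s$ by $|x-y|$ if the more frequent literal is made true, and lowers it by the same amount otherwise. The rise is at least as likely as the fall. □

**THEOREM 1** (cf. [6] and [7, Thms. 1 and 2]). *If a heuristic favors the majority, then $E[r]\ge\frac12$.*

*Proof.* By Lemmas 1 and 2, $m\le E[f]+E[s]\le 2E[f]$. □

This proof discards $\bar s$. The next section shows that proportional probabilities make the discarded term as large, on average, as the one retained.

## 4. The probabilistic greedy heuristic.

The *probabilistic greedy heuristic* takes $p=x/(x+y)$ whenever $x+y>0$. The rule treats the two literals alike, so it needs no knowledge of which is optimal. It favors the majority.

**LEMMA 3.** *For the probabilistic greedy heuristic, $E[s]=E[\bar s]$.*

*Proof.* A step with $x+y>0$ adds $x$ to $s$ with probability $y/(x+y)$, and adds $y$ to $\bar s$ with probability $x/(x+y)$. The two expected increments are equal. □

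**THEOREM 2** (Kohli and Krishnamurti [7, Thm. 4]). *For the probabilistic greedy heuristic, $E[r]\ge\frac23$ on every instance of Msat.*

*Proof.* Lemmas 2 and 3 give $E[s]\le\frac12E[f]$. Hence, by Lemma 1,

$$m\le E[f]+E[s]\le\tfrac32E[f].\qquad\square$$

Since the bound holds for each instance, it also holds when the instance is drawn from an arbitrary distribution.

The bound is tight, as the following recursive form of the example in [7, Fig. 8] shows. Let $F_0$ consist of one empty clause. To form $F_k$, append $\bar u_k$ to each of the $2^{k-1}$ clauses of $F_{k-1}$, and add $2^{k-1}$ copies of the unary clause $u_k$. Figure 2 displays $F_3$.

| Copies | $u_3$ | $\bar u_3$ | $u_2$ | $\bar u_2$ | $u_1$ | $\bar u_1$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 0 | 1 | 0 | 1 | 0 | 1 |
| 1 | 0 | 1 | 0 | 1 | 1 | 0 |
| 2 | 0 | 1 | 1 | 0 | 0 | 0 |
| 4 | 1 | 0 | 0 | 0 | 0 | 0 |

FIG. 2. *The instance $F_3$. Each row is a clause, with a 1 under each of its literals.*

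Let $k\ge1$. The literals $u_1,\dots,u_k$ satisfy all but one clause of $F_k$, so $m\ge2^k-1$. Variable $k$ is the only one that occurs in every clause. The most-frequent-variable rule of [7] therefore picks it first, with $x=y=2^{k-1}$, and either outcome satisfies $2^{k-1}$ clauses. With probability $\frac12$ the instance $F_{k-1}$ remains, and otherwise only empty clauses remain. Thus $e_k$, the value of $E[f]$ on $F_k$, obeys

$$e_0=0,\qquad e_k=2^{k-1}+\tfrac12e_{k-1}.$$

The solution is $e_k=\frac23(2^k-2^{-k})$. Consequently

$$E[r]\le\frac{e_k}{2^k-1}=\frac23\left(1+2^{-k}\right),$$

and no constant larger than $\frac23$ is possible in Theorem 2.

*Remark* 1. Suppose that the clauses have nonnegative weights, and that the heuristic takes $x$ and $y$ to be total weights. Count each clause, and each strike in it, with the weight of that clause. Figure 1 is unchanged, so the three lemmas and Theorem 2 hold for weighted Msat.

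*Remark* 2. The same count bounds the standard linear programming relaxation. Give each literal $\ell$ a value $z(\ell)\ge0$, with $z(u_j)+z(\bar u_j)=1$, and charge $z(\ell)$ whenever $\ell$ is struck. As in Lemma 3, the two literals at a step receive equally many strikes on average, so the expected total charge is $E[s]$. Every literal of an unsatisfied clause is struck. Summing over the clauses $C$ of the instance therefore gives

$$\sum_C\min\Big\{1,\sum_{\ell\in C}z(\ell)\Big\}\le E[f]+E[s]\le\tfrac32E[f].$$

## 5. Conclusion.

The bound of $\frac23$ follows from three lemmas of two sentences each. Compared with [7], the proof dispenses with the induction, the estimates for the optima of subproblems, the case distinction, and the minimizations.

The hybrid proof is also short once it is specialized to clauses. It constructs a sequence of intermediate assignments and bounds the loss between consecutive ones by a marginal gain. It then computes the expected gain $(x^2+y^2)/(x+y)$, compares it with the expected loss through $2xy\le x^2+y^2$, and telescopes. Here no intermediate assignment is constructed, and the optimal value enters only once, in a deterministic statement about the end of the run. The expected gain is never computed. At a single step, Lemmas 2 and 3 together amount to the same quadratic inequality, but they reach it through a sign and a symmetry.

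This separation also explains the heuristic. Favoring the majority is enough for $\frac12$. The improvement to $\frac23$ comes from dividing the expected strikes equally between a literal and its negation, so that it does not matter which of them is optimal. An equal division means $(1-p)x=py$, and for $x+y>0$ the only solution is the proportional rule.

## REFERENCES

[1] Y. AZAR, I. GAMZU, AND R. ROTH, *Submodular Max-SAT*, Proc. 19th European Sympos. Algorithms, 2011, pp. 323–334.

[2] N. BUCHBINDER, M. FELDMAN, J. NAOR, AND R. SCHWARTZ, *A tight linear time (1/2)-approximation for unconstrained submodular maximization*, Proc. 53rd IEEE Sympos. Foundations of Computer Science, 2012, pp. 649–658.

[3] S. DOBZINSKI AND M. SCHAPIRA, *An improved approximation algorithm for combinatorial auctions with submodular bidders*, Proc. 17th ACM–SIAM Sympos. Discrete Algorithms, 2006, pp. 1064–1073.

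[4] M. L. FISHER, G. L. NEMHAUSER, AND L. A. WOLSEY, *An analysis of approximations for maximizing submodular set functions II*, Math. Programming Stud., 8 (1978), pp. 73–87.

[5] S. IWATA, S. TANIGAWA, AND Y. YOSHIDA, *Improved approximation algorithms for k-submodular function maximization*, arXiv:1502.07406, 2015.

[6] D. S. JOHNSON, *Approximation algorithms for combinatorial problems*, J. Comput. System Sci., 9 (1974), pp. 256–278.

[7] R. KOHLI AND R. KRISHNAMURTI, *Average performance of heuristics for satisfiability*, SIAM J. Discrete Math., 2 (1989), pp. 508–523.

[8] N. PENA AND A. BORODIN, *On the limitations of deterministic de-randomizations for online bipartite matching and max-sat*, arXiv:1608.03182, 2016.

[9] L. PITT, *A simple probabilistic approximation algorithm for vertex cover*, Tech. Report, Department of Computer Science, Yale University, 1985.

[10] M. POLOCZEK, D. P. WILLIAMSON, AND A. VAN ZUYLEN, *On some recent MAX SAT approximation algorithms*, arXiv:1308.3405, 2013.
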